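\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{All Cone-preserving Solutions to an Irreducible Nonsymmetric Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all cone-preserving solutions to a nonsymmetric algebraic Riccati equation whose coefficient matrix is stable, cross-positive and irreducible with respect to a proper cone. On the nonnegative orthant, there are known to be exactly two. On a general cone, we show that they are in affine bijection with the cone-preserving projections which commute with the closed-loop matrix and map into its peripheral spectral subspace. Every finite number from two onward occurs, and the number is two precisely when the stabilizing solution sends each nonzero point of the cone to the interior. For symmetric cones, we list all possible solution sets. For instance, on the cone of $m \times m$ positive semidefinite Hermitian matrices, the possible finite counts are exactly the numbers $2^j+1$ with $2^j$ dividing $m$.
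\end{abstract}

\section{Introduction}
\noindent The nonsymmetric algebraic Riccati equation
\begin{equation} \label{eq:ric}
XBX + DX + XA + C = 0,
\end{equation}
with $A, B, C, D \in \R^{n \times n}$, usually has many solutions, one for each invariant graph subspace of an associated $2n \times 2n$ matrix \cite{LR}. Positivity assumptions on the coefficient matrix
\begin{equation} \label{eq:L}
L = \begin{pmatrix} A & B \\ C & D \end{pmatrix}
\end{equation}
single out a few of them.

When $-L$ is a nonsingular M-matrix, there is a least entrywise nonnegative solution, and it is stabilizing \cite{Guo01}. If $L$ is also irreducible, this solution has positive entries \cite{Guo02}, and Bini, Iannazzo, Meini and Poloni showed that there is exactly one other nonnegative solution, a rank-one correction of the first \cite{BIMP}\cite[Chap. 2]{BIM}. A related bound for reducible M-matrices is found in \cite[Proposition 14]{Guo13}. Vladu and Rantzer \cite{VR} proved that the existence of the stabilizing solution needs only a cone: for any proper cone $K$ and any stable $L$ which is cross-positive on $K \times K$, some stabilizing solution maps $K$ into itself.

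Here we ask how many other solutions map $K$ into itself, a question which we have not found treated outside the orthant. Unlike existence, the answer depends on the cone. To see this, let $K = \{x \in \R^3 \mid x_1 \geq (x_2^2+x_3^2)^{1/2}\}$ and let $R$ generate the rotations about its axis. The equation
$$X^2 - RX + XR - \tfrac52 X + I = 0$$
comes from a stable and irreducible $L$ (Lemma \ref{lem:construct}), and yet each of its solutions $\frac12 I$, $\diag(2, \frac12, \frac12)$ and $2I$ preserves $K$. Our main result parametrizes the cone-preserving solutions by projections, for every proper cone and every irreducible $L$ (Theorem \ref{thm:main}). It implies that the two properties known on the orthant, strict positivity of the least solution and uniqueness of the second one, always hold or fail together (Theorem \ref{thm:two}). It also identifies the cones on which they never fail (Theorem \ref{thm:cones}). On symmetric cones we obtain a complete list of solution sets, whose length for semidefinite cones depends only on the power of two dividing the matrix size (Theorem \ref{thm:sym}). On general cones, any finite number greater than one is possible (Theorem \ref{thm:trig}).

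The description of Riccati solutions by projections goes back to Willems \cite{Wil} in the symmetric case. The task here is to decide which solutions preserve the cone, and for this we study the closed-loop semigroups on their peripheral subspaces, where they act by cone automorphisms. The main tool is a variant of the fact that a cone-preserving matrix on an indecomposable cone is scalar if its negative is cross-positive \cite{GSS}, see also \cite{LS}. We use it first to split \eqref{eq:ric} into a linear and a quadratic equation, and then to show that the two closed-loop matrices have the same peripheral dynamics, up to time reversal. For symmetric cones, we combine this with the Jordan structure of peripheral subspaces, which is known for operator algebras \cite{ES}\cite{Luc98}. The rotation above appears in \cite[Example 1]{Luc09} as a counterexample in Frobenius theory.

Section 2 collects background on cross-positive and irreducible matrices. The results are stated and proved in Section 3, and Section 4 mentions two remaining questions.

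\section{Preliminaries}
This section fixes the notation and records the facts on which the proofs rely.

\subsection{Definitions and Notation}
For a real square matrix $M$, we write $\mu(M)$ for the largest real part of an eigenvalue, and call $M$ stable if $\mu(M) < 0$. The eigenvalues with real part $\mu(M)$ are called peripheral. The spectral projection $\Pi(M)$ belonging to them is real, and its range is the peripheral subspace of $M$.

Throughout, $K \subseteq \R^n$ is a proper cone, i.e., a closed, convex and pointed cone with interior points, and $K_*$ is its dual. We write $x \succeq y$ if $x - y \in K$ and $x \succ y$ if $x-y$ is interior to $K$. A matrix $N$ with $NK \subseteq K$ is called $K$-nonnegative or cone-preserving, written $N \succeq 0$. These matrices form a proper cone $\pi(K)$, which orders $\R^{n \times n}$.

The letter $L$ always denotes a matrix partitioned as in \eqref{eq:L}, and $\Sol(L)$ is the set of $K$-nonnegative solutions to \eqref{eq:ric}. The closed-loop matrices of a solution $X$ are $A_X = A + BX$ and $D_X = D + XB$. Finally, we put
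$$\Proj(M) = \{P \succeq 0 \mid P^2 = P, \; PM = MP, \; \Pi(M) P = P\}.$$
Each $P \in \Proj(M)$ commutes with $\Pi(M)$, so that $P\,\Pi(M) = P$ as well.

\subsection{Cone Theory}
A matrix $M$ is cross-positive on $K$ if $y^T M x \geq 0$ whenever $x \in K$, $y \in K_*$ and $y^T x = 0$. Cross-positive matrices form a convex cone containing $\pi(K)$ and $\pm I$, and their transposes are cross-positive on $K_*$. We say that $M$ is \emph{irreducible} on $K$ if it is cross-positive and has no eigenvector on the boundary $\partial K$. On the orthant, these are the irreducible matrices with nonnegative offdiagonal entries.

The following standard facts will often be used without comment.

\begin{proposition} \label{prop:basic} \cite{BP}\cite{SV} For a proper cone $K$, the following holds:
\begin{enumerate}
\item[(i)] $M$ is cross-positive if and only if $e^{tM} \succeq 0$ for all $t \geq 0$. In this case $(cI - M)^{-1} \succeq 0$ for $c > \mu(M)$.
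\item[(ii)] If $M$ is cross-positive, then $\mu(M)$ is an eigenvalue with an eigenvector in $K$.
\item[(iii)] Let $x \succ 0$. If $N \succeq 0$ and $Nx = 0$, then $N = 0$. The set of all $N \succeq 0$ with $Nx = x$ is bounded.
\item[(iv)] An increasing sequence which has an upper bound converges.
\end{enumerate}
\end{proposition}

Applying (i) and (ii) in the span of the cone, we see that every nonzero closed convex subcone of $K$ which is invariant under $e^{tM}$ for $t \geq 0$ contains an eigenvector of $M$.

\begin{lemma} \label{lem:VR} \cite[Lemma 5 and Theorem 1]{VR}
The matrix $L$ is cross-positive on $K \times K$ exactly when $A$ and $D$ are cross-positive on $K$ and $B, C \succeq 0$. Such an $L$ is stable exactly when there is an $X \in \Sol(L)$ for which $A_X$ and $D_X$ are stable.
\end{lemma}

The next two lemmata belong to Perron--Frobenius theory, and we include the short proofs. For $z \in K$, define the subspace
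$$V_z = \{x \mid -cz \preceq x \preceq cz \text{ for some } c \geq 0\}.$$

\begin{lemma} \label{lem:irr}
Let $M$ be cross-positive on $K$. Then $M$ is irreducible if and only if none of the subspaces $V_z$ with $0 \neq z \in \partial K$ is invariant under $M$. If $M$ is irreducible on $K$, then $M^T$ is irreducible on $K_*$, and conversely.
\end{lemma}
\begin{proof}
If $z \in \partial K$ is an eigenvector, then $V_z$ is invariant under $e^{tM}$ for $t \geq 0$, and hence under $M$. If $V_z$ is invariant and $0 \neq z \in \partial K$, then the cone $K \cap V_z \subseteq \partial K$ is invariant under $e^{tM}$ and contains an eigenvector. Next, for an eigenvector $z \in \partial K$, the nonzero cone $K_* \cap z^\perp \subseteq \partial K_*$ is invariant under $e^{tM^T}$ and contains an eigenvector of $M^T$. The remaining implication follows from $K_{**} = K$.
\end{proof}

\begin{lemma} \label{lem:per}
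Let $M$ be irreducible on $K$ with $\mu(M) = 0$.
\begin{enumerate}
\item[(i)] There are $q \succ 0$ and $u$ interior to $K_*$ with $Mq = 0$ and $u^T M = 0$. Moreover, $\ker M = \R q$, and every eigenvector of $M$ in $K$ is a multiple of $q$.
\item[(ii)] The matrices $e^{tM}$, $t \geq 0$, are bounded, and the peripheral eigenvalues are semisimple.
\item[(iii)] There is a sequence $t_k \to \infty$ with $e^{t_k M} \to \Pi(M)$, and one sequence can be chosen for any two such matrices $M$. Further, $e^{tM}\Pi(M) \succeq 0$ for all $t \in \R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $q$ and $u$ exist by Proposition \ref{prop:basic} (ii) and Lemma \ref{lem:irr}. If $x \in \ker M$ were not a multiple of $q$, the line $q + \R x$ would meet $\partial K$ in an eigenvector. If $Mx = \lambda x$ with $0 \neq x \in K$, then $\lambda u^T x = 0$ and so $\lambda = 0$. This proves (i), and (ii) follows from $e^{tM} q = q$.

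For (iii), note that $e^{tM}(I - \Pi(M)) \to 0$ as $t \to \infty$. By Dirichlet's approximation theorem, given finitely many real numbers $\omega$, there are $t_k \to \infty$ with $e^{\ii \omega t_k} \to 1$ for all of them. Applied to the peripheral eigenvalues, this gives the sequence. Finally, $e^{tM}\Pi(M) = \lim_k e^{(t + t_k)M} \succeq 0$.
\end{proof}

For an arbitrary irreducible $M$, the lemma applies to $M - \mu(M) I$, and we call $q$ and $u$ the right and left Perron vectors of $M$.

A proper cone is symmetric if its linear automorphisms act transitively on its interior and it is self-dual for some inner product. We take the following from \cite[Chaps. II--V]{FK}. A symmetric cone is the cone of squares of a Euclidean Jordan algebra with product $\circ$ and unit $\one$. The operators $\ell(y) : x \mapsto y \circ x$ are self-adjoint for an inner product $\langle \cdot, \cdot \rangle$ in which $K$ is self-dual, their commutators are derivations, and $Q(y) = 2\ell(y)^2 - \ell(y^2)$ is $K$-nonnegative. Every element is a real linear combination of orthogonal idempotents with sum $\one$. The algebra is a direct sum of simple ideals. A simple algebra of rank $r \geq 3$ consists of the $r \times r$ Hermitian matrices over the reals, the complex numbers, the quaternions or, for $r = 3$, the octonions. A simple algebra of rank at most two has the form
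\begin{equation} \label{eq:spin}
\R\one \oplus W, \qquad w \circ w' = (w | w')\one \quad \text{for } w, w' \in W,
\end{equation}
where $(\cdot | \cdot)$ is an inner product on $W$, and its automorphisms act orthogonally on $W$. In a subalgebra of the form \eqref{eq:spin}, we have $a\one + w \in K$ if and only if $a \geq (w|w)^{1/2}$.

For a symmetric cone $K$, we let $\kappa(K)$ be the largest $k \geq 0$ for which the algebra contains elements $s_1, \dots, s_{2k}$ with
\begin{equation} \label{eq:anti}
s_i \circ s_i = \one, \qquad s_i \circ s_l = 0 \quad \text{for } i \neq l.
\end{equation}

\section{Results}
We begin with the parametrization, from which the other results are derived.

\begin{theorem} \label{thm:main}
Let $K \subseteq \R^n$ be a proper cone, let $L$ be irreducible on $K \times K$, and assume that $\Sol(L)$ is nonempty. Then $\Sol(L)$ has a least element $X_*$, and $A_* = A + BX_*$ and $D_* = D + X_* B$ are irreducible on $K$. Put
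$$\gamma = -\mu(A_*) - \mu(D_*), \qquad \Pi_A = \Pi(A_*), \qquad \Pi_D = \Pi(D_*).$$
There is a number $\eta > 0$ with $\Pi_A B \Pi_D X_* \Pi_A = \eta \Pi_A$, and the following holds:
\begin{enumerate}
\item[(i)] If $\gamma \leq 0$, then $\Sol(L) = \{X_*\}$.
\item[(ii)] If $\gamma > 0$, then
$$P \longmapsto X_* + \frac{\gamma}{\eta}\, \Pi_D X_* P$$
is a bijection from $\Proj(A_*)$ onto $\Sol(L)$, with inverse $X \mapsto \gamma^{-1} \Pi_A B (X - X_*)$.
\end{enumerate}
For a stable irreducible $L$, the set $\Sol(L)$ is always nonempty, $A_*$ and $D_*$ are stable, and case (ii) applies.
\end{theorem}

The proofs of this theorem and of the next four are given after the lemmata below. We keep the notation of Theorem \ref{thm:main}, and first describe when the behavior known from the orthant persists.

\begin{theorem} \label{thm:two}
Let $K$ be a proper cone and let $L$ be stable and irreducible on $K \times K$. The following are equivalent:
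\begin{enumerate}
\item[(i)] $\Sol(L)$ has exactly two elements.
\item[(ii)] $\Sol(L)$ has a greatest element.
\item[(iii)] $X_* x \succ 0$ for every nonzero $x \in K$.
\item[(iv)] $A_*$ has no nonreal peripheral eigenvalue.
\end{enumerate}
\end{theorem}

\begin{theorem} \label{thm:cones}
For a proper cone $K$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Sol(L)$ has two elements for every $L$ which is stable and irreducible on $K \times K$.
\item[(ii)] There is no such $L$ for which $\Sol(L)$ has exactly three elements.
\item[(iii)] No matrix irreducible on $K$ has a nonreal peripheral eigenvalue.
\end{enumerate}
These conditions hold if no three-dimensional subspace intersects $K$ in a cone over an ellipse. In particular, they hold for all polyhedral cones.
\end{theorem}

\begin{remark}
For the orthant, Theorems \ref{thm:two} and \ref{thm:cones} recover the results of \cite{BIMP} and \cite{Guo02} quoted in Section 1, for square blocks. Irreducibility is needed even there: if $A = D = -\frac54 I$ and $B = C = I$, then $\frac12 I + \frac32 P \in \Sol(L)$ for every $K$-nonnegative projection $P$.
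\end{remark}

On symmetric cones, the spectrum of $A_*$ determines the solution set up to homeomorphism. Let $\mathcal{G}(m)$ be the space of all complex subspaces of $\C^m$. It is a disjoint union of $m+1$ Grassmannians, and $\mathcal{G}(1)$ consists of two points.

\begin{theorem} \label{thm:sym}
Let $K$ be a symmetric cone and let $L$ be stable and irreducible on $K \times K$. Let the nonreal peripheral eigenvalues of $A_*$ be $\mu(A_*) \pm \ii\omega_l$, where $0 < \omega_1 < \dots < \omega_j$ and $j \geq 0$, and let $m_l$ be the multiplicity of $\mu(A_*) + \ii\omega_l$. Then
\begin{equation} \label{eq:bound}
m_1 + \dots + m_j \leq \kappa(K),
\end{equation}
and $\Sol(L)$ is homeomorphic to the disjoint union of a point and
$$\mathcal{G}(m_1) \times \dots \times \mathcal{G}(m_j),$$
the empty product being a point. Conversely, all frequencies $\omega_l$ and multiplicities $m_l$ satisfying \eqref{eq:bound} arise from some such $L$.

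In particular, the finite cardinalities of $\Sol(L)$ which occur on $K$ are exactly $2^j + 1$ for $0 \leq j \leq \kappa(K)$, and an infinite $\Sol(L)$ occurs if and only if $\kappa(K) \geq 2$.
\end{theorem}

\begin{remark}
The values of $\kappa$ are classical, see \cite{Sha}. For the Lorentz cone in $\R^n$, we have $\kappa = \lfloor (n-1)/2 \rfloor$. For $m \times m$ complex Hermitian matrices, \eqref{eq:anti} asks for $2k$ anticommuting Hermitian involutions. These generate a copy of the $2^k \times 2^k$ matrix algebra, and they exist if and only if $2^k$ divides $m$. For $m \times m$ real symmetric matrices, $\kappa = 0$ if $m$ is odd, and $\kappa = \lfloor (\rho(m/2) + 1)/2 \rfloor$ if $m$ is even, where $\rho$ is the Radon--Hurwitz function. Indeed, once $s_1 = \diag(I, -I)$, the conditions \eqref{eq:anti} become the Hurwitz equations for the offdiagonal blocks of the other $s_i$.

Thus, on the complex semidefinite cone there are always two solutions if $m$ is odd, two or three if $m = 6$, and two, three, five or infinitely many if $m = 12$.
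\end{remark}

\begin{remark}
The spectral data in Theorems \ref{thm:two} and \ref{thm:sym} are available without solving \eqref{eq:ric}. The matrix $\diag(I,-I)L$ is similar to a block triangular matrix with diagonal blocks $A_*$ and $-D_*$, see \cite{VR}. For stable $L$, its eigenvalues in the open left half plane are therefore those of $A_*$.
\end{remark}

The restriction to numbers of the form $2^j+1$ disappears on other cones.

\begin{theorem} \label{thm:trig}
Let $d \geq 0$, and let $K \subseteq \R^{2d+1}$ be the cone of nonnegative real trigonometric polynomials of degree at most $d$. There is an $L$, stable and irreducible on $K \times K$, for which $\Sol(L)$ has exactly $d + 2$ elements.
\end{theorem}

Four lemmata lead to Theorem \ref{thm:main}. The first is the variant of the result in \cite{GSS} mentioned in Section 1, with an irreducible group taking the place of indecomposability.

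\begin{lemma} \label{lem:scalar}
Let $M$ be irreducible on $K$, and let $U \subseteq \ran \Pi(M)$ be an $M$-invariant subspace containing the right Perron vector $q$. Then $K_U = K \cap U$ is a proper cone in $U$, on which both $M|_U$ and $-M|_U$ are cross-positive. If $N : U \to U$ is $K_U$-nonnegative and $-N$ is cross-positive on $K_U$, then $N$ is a multiple of the identity. This applies in particular if $N$ and $cI - N$ are $K_U$-nonnegative for some $c$.
\end{lemma}
\begin{proof}
Since $q \succ 0$, the cone $K_U$ is proper in $U$. By Lemma \ref{lem:per} (iii), $e^{tM} K_U = K_U$ for all real $t$, which proves the first claim.

For large $c$, the map $Z = (cI + N)^{-1}$ is $K_U$-nonnegative. Let $x$ span an extreme ray of $K_U$. Both terms of $x = cZx + NZx$ lie in $K_U$, so $Zx$ is a multiple of $x$, and $x$ is an eigenvector of $N$. The same holds for each $e^{tM}x$, as it also spans an extreme ray. The corresponding eigenvalue is continuous in $t$ and takes finitely many values, so it is a constant $\lambda$. The closed convex cone generated by the orbit of $x$ therefore lies in $\ker(N - \lambda I)$. Being invariant under $e^{tM}$, this cone contains an eigenvector of $M$, and hence $q$. Thus $Nq = \lambda q$, which shows that $\lambda$ does not depend on $x$. As the extreme rays span $U$, we get $N = \lambda I$. For the last claim, write $-N = (cI - N) - cI$.
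\end{proof}

\begin{lemma} \label{lem:least}
Let $L$ be irreducible on $K \times K$ and let $X \in \Sol(L)$. Then $\Sol(L)$ has a least element, and $B \neq 0$. Further, $A_X$ and $D_X$ are irreducible on $K$, and $X$ maps the right Perron vector of $A_X$ to the interior of $K$.
\end{lemma}
\begin{proof}
For the least element we use a shifted form of the iteration in \cite{Guo01}\cite{VR}. Choose $c \geq 0$ such that $A - cI$ and $D - cI$ are stable, and put
$$\Psi(Z) = \int_0^\infty e^{t(D - cI)} (ZBZ + 2cZ + C) e^{t(A - cI)} \, \mathrm{d}t.$$
By the integral formula for Sylvester equations, the fixed points of $\Psi$ are the solutions to \eqref{eq:ric}. By Lemma \ref{lem:VR}, $\Psi$ is an order-preserving map of $\pi(K)$ into itself. Its iterates starting from $0$ therefore increase and stay below every element of $\Sol(L)$, and their limit is the least element.

If $B = 0$, an eigenvector $y \in K$ of $D$ would give the boundary eigenvector $(0,y)$ of $L$. Hence $B \neq 0$.

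Let $J = \diag(I, -I)$ and $\lambda \in \R$. The matrix $L + \lambda J$ is cross-positive by Lemma \ref{lem:VR}. Each subspace $V_{(x,y)} = V_x \times V_y$ is invariant under $J$, so $L + \lambda J$ and its transpose are irreducible by Lemma \ref{lem:irr}. Now $A_X$ and $D_X$ are cross-positive, and \eqref{eq:ric} gives the implications
\begin{align*}
A_X x = \lambda x \quad &\Longrightarrow \quad (L - \lambda J) \begin{pmatrix} x \\ Xx \end{pmatrix} = 0, \\
D_X^T y = \lambda y \quad &\Longrightarrow \quad (L + \lambda J)^T \begin{pmatrix} X^T y \\ y \end{pmatrix} = 0.
\end{align*}
If $0 \neq x \in K$, the first forces $x \succ 0$ and $Xx \succ 0$. If $0 \neq y \in K_*$, the second forces $y$ to be interior to $K_*$. So $A_X$ and $D_X^T$ are irreducible, and so is $D_X$.
\end{proof}

In the next two lemmata, $L$ is as in Theorem \ref{thm:main}. We write
$$\alpha = \mu(A_*), \qquad \delta = \mu(D_*), \qquad S = A_* - \alpha I, \qquad T = D_* - \delta I.$$
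The right and left Perron vectors of $A_*$ are $q_A$ and $u_A$, and those of $D_*$ are $q_D$ and $u_D$, scaled so that $u_A^T q_A = u_D^T q_D = 1$. We also fix $t_k \to \infty$ with $e^{t_k S} \to \Pi_A$ and $e^{t_k T} \to \Pi_D$.

\begin{lemma} \label{lem:split}
A matrix $X = X_* + Y$ belongs to $\Sol(L)$ if and only if
\begin{equation} \label{eq:split}
Y \succeq 0, \qquad YBY = \gamma Y, \qquad TY + YS = 0.
\end{equation}
In this case $Y = \Pi_D Y \Pi_A$. If moreover $Y \neq 0$, then $\gamma > 0$, $\mu(A_X) = -\delta$ and $\mu(D_X) = -\alpha$.
\end{lemma}
\begin{proof}
In terms of $Y$, equation \eqref{eq:ric} reads $YBY + D_* Y + Y A_* = 0$, i.e.,
\begin{equation} \label{eq:Y}
(YBY - \gamma Y) + (TY + YS) = 0.
\end{equation}
So \eqref{eq:split} is sufficient. It also gives $e^{tT} Y e^{tS} = Y$, and $Y = \Pi_D Y \Pi_A$ follows along $t = t_k$.

Conversely, let $X \in \Sol(L)$ and $Y \neq 0$. Then $Y \succeq 0$ because $X_*$ is least, and \eqref{eq:Y} can be written in the two forms
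\begin{equation} \label{eq:inter}
D_* Y = -Y A_X, \qquad D_X Y = -Y A_*.
\end{equation}
Hence $U = \ran Y$ is invariant under both $D_*$ and $D_X$. Let $x \succ 0$ be the right Perron vector of $A_X$. Then $Yx \in K$ is nonzero, and it is an eigenvector of $D_*$ with eigenvalue $-\mu(A_X)$. By Lemma \ref{lem:per} (i), it is a multiple of $q_D$, and $\mu(A_X) = -\delta$. In the same way, $Yq_A$ is a right Perron vector of $D_X$, and $\mu(D_X) = -\alpha$. By \eqref{eq:inter} and Lemma \ref{lem:per} (ii), the matrices
$$e^{-tT} Y = Y e^{t(A_X + \delta I)}, \qquad e^{-t(D_X + \alpha I)} Y = Y e^{tS}$$
are bounded for $t \geq 0$. So neither $T|_U$ nor $(D_X + \alpha I)|_U$ has an eigenvalue with negative real part. This means that $U$ lies in the peripheral subspaces of both $D_*$ and $D_X$, and we have seen that it contains both right Perron vectors.

By Lemma \ref{lem:scalar}, $D_*|_U$ and $-D_X|_U$ are cross-positive on $K_U$. The map
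$$N = (YB)|_U = D_X|_U - D_*|_U$$
is thus $K_U$-nonnegative with $-N$ cross-positive, and the same lemma shows that it is scalar. The eigenvalues of $D_X|_U$ have real part $-\alpha$ and those of $D_*|_U$ have real part $\delta$, so taking traces gives $N = \gamma I$. Hence $YBY = \gamma Y$, and $TY + YS = 0$ by \eqref{eq:Y}.

Finally, $Y^T u_D \in K_*$ is nonzero and is an eigenvector of $A_X^T$ by \eqref{eq:inter}, so it is interior to $K_*$. As $Bq_D \in K$ is nonzero and $q_D \in U$, we obtain $\gamma = u_D^T Y B q_D > 0$.
\end{proof}

So far, the peripheral parts of $A_*$ and $D_*$ could be unrelated. We now show that $X_*$ and $B$ identify them.

\begin{lemma} \label{lem:FG}
Put $F = \Pi_D X_* \Pi_A$ and $G = \Pi_A B \Pi_D$. Then $F, G \succeq 0$, and there is an $\eta > 0$ such that
$$GF = \eta \Pi_A, \qquad FG = \eta \Pi_D, \qquad TF + FS = 0, \qquad SG + GT = 0.$$
Moreover, $Fq_A \succ 0$, and $F \preceq cX_*$ for some $c > 0$.
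\end{lemma}
\begin{proof}
Lemma \ref{lem:per} (iii) gives $F, G \succeq 0$. By Lemma \ref{lem:least}, $X_* q_A \succeq \varepsilon q_D$ for some $\varepsilon > 0$, and so $Fq_A \succeq \varepsilon q_D \succ 0$.

Let $\mathcal{V}$ be the subspace of matrices $Z$ with $-cX_* \preceq Z \preceq cX_*$ for some $c > 0$. For $t \geq 0$, equation \eqref{eq:ric} gives
$$\frac{\mathrm{d}}{\mathrm{d}t}\, e^{tD} X_* e^{tA} = -e^{tD} (X_* B X_* + C) e^{tA} \preceq 0.$$
Thus $0 \preceq e^{tD} X_* e^{tA} \preceq X_*$. This curve lies in $\mathcal{V}$, and hence so does its derivative at $t = 0$. Consequently $X_* B X_* + C \preceq c_0 X_*$ for some $c_0$, and
$$D_* X_* + X_* A_* = X_* B X_* - C \preceq c_0 X_*.$$
It follows by differentiation that $e^{-c_0 t} e^{tD_*} X_* e^{tA_*}$ is decreasing, i.e.,
\begin{equation} \label{eq:dom}
0 \preceq e^{tT} X_* e^{tS} \preceq e^{(c_0 + \gamma)t} X_* \qquad \text{for } t \geq 0.
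\end{equation}
These matrices lie in the closed set $\mathcal{V}$ and converge to $F$ along $t = t_k$. So $F \preceq cX_*$ for some $c > 0$.

Next, let $U = \ran \Pi_A$. The maps $(\Pi_A e^{tA})|_U$ are $K_U$-nonnegative for $t \geq 0$ and equal the identity at $t = 0$. Their derivative $(\Pi_A A)|_U$ at $t = 0$ is therefore cross-positive on $K_U$. Since
$$-(\Pi_A B X_*)|_U = (\Pi_A A)|_U - A_*|_U,$$
Lemma \ref{lem:scalar} shows that $\Pi_A B X_* \Pi_A$ is a multiple of $\Pi_A$. The same argument with $D$ and $D_*$ shows that $\Pi_D X_* B \Pi_D$ is a multiple of $\Pi_D$. By \eqref{eq:dom}, the matrices
$$\Pi_A B \, e^{tT} X_* e^{tS} \, \Pi_A \qquad \text{and} \qquad \Pi_D \, e^{tT} X_* e^{tS} \, B \Pi_D$$
thus lie between $0$ and multiples of $\Pi_A$ and $\Pi_D$, respectively. By the last claim of Lemma \ref{lem:scalar}, they are themselves such multiples. Replacing $t$ by $t + t_k$ and letting $k \to \infty$, we find numbers $h(t)$ and $h'$ with
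\begin{equation} \label{eq:h}
G e^{tT} F e^{tS} = h(t) \Pi_A \quad \text{for } t \geq 0, \qquad FG = h' \Pi_D.
\end{equation}

Put $\eta = h(0)$. Then $\eta = u_A^T B F q_A > 0$, since $B \neq 0$ and $Fq_A \succ 0$. From $\eta F = FGF = h' F$ we get $h' = \eta$. Multiplying the first identity in \eqref{eq:h} by $F$ from the left now gives
$$\eta\, e^{tT} F e^{tS} = h(t) F.$$
Applying $u_D^T$ from the left and $q_A$ from the right yields $h(t) = \eta$, because $u_D^T F q_A > 0$. So $e^{tT} F e^{tS}$ is constant and $TF + FS = 0$. Finally, $\eta (GT + SG) = G(TF + FS)G = 0$.
\end{proof}

The first two theorems follow.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The claims preceding (i) are contained in Lemmata \ref{lem:least} and \ref{lem:FG}, and (i) is contained in Lemma \ref{lem:split}. Let $\gamma > 0$.

Given $P \in \Proj(A_*)$, put $Y = (\gamma/\eta) \Pi_D X_* P = (\gamma/\eta) FP \succeq 0$. Since $PBF = PGF = \eta P$, we have $YBY = \gamma Y$. Also $TY + YS = (\gamma/\eta)(TF + FS)P = 0$. Hence $X_* + Y \in \Sol(L)$ by Lemma \ref{lem:split}.

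Given $X_* + Y \in \Sol(L)$, we have \eqref{eq:split} and $Y = \Pi_D Y \Pi_A$. Put $P = \gamma^{-1} \Pi_A B Y = \gamma^{-1} GY \succeq 0$. Then $\Pi_A P = P$, and $YGY = YBY = \gamma Y$ gives $P^2 = P$. Further,
$$SP = -\gamma^{-1} GTY = \gamma^{-1} GYS = PS,$$
so $P \in \Proj(A_*)$. The two maps are mutually inverse because $GF = \eta \Pi_A$ and $FG = \eta \Pi_D$.

If $L$ is stable, Lemma \ref{lem:VR} provides $X \in \Sol(L)$ with $A_X$ and $D_X$ stable. If $X \neq X_*$, Lemma \ref{lem:split} would give $\mu(A_X) + \mu(D_X) = \gamma > 0$. So $X = X_*$, and $\gamma > 0$ by stability of $A_*$ and $D_*$.
\end{proof}

Below we repeatedly use the following observation. If $M$ is irreducible with right Perron vector $q$, then
\begin{equation} \label{eq:fix}
Pq = q \qquad \text{for all nonzero } P \in \Proj(M).
\end{equation}
Indeed, $Pq \in K$ is nonzero and an eigenvector of $M$, hence a multiple of $q$, and $P^2 = P$.

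\begin{proof}[Proof of Theorem \ref{thm:two}]
The set $\Proj(A_*)$ contains $0$, $P_0 = q_A u_A^T$ and $\Pi_A$. By Lemma \ref{lem:per}, (iv) means that $\Pi_A = P_0$, and in that case $\Proj(A_*) = \{0, P_0\}$. So (i) and (iv) are equivalent by Theorem \ref{thm:main}.

As $X_*$ is least, (i) implies (ii). Both maps in Theorem \ref{thm:main} (ii) preserve the order, so under (ii) the set $\Proj(A_*)$ has a greatest element $P$. For any nonzero $P' \in \Proj(A_*)$, we have $P - P' \succeq 0$ and $(P - P')q_A = 0$ by \eqref{eq:fix}. Hence $P' = P$, and (i) holds.

If (iv) holds, then $F = Fq_A u_A^T$. Lemma \ref{lem:FG} gives $cX_* x \succeq (u_A^T x) Fq_A \succ 0$ for nonzero $x \in K$, which is (iii). If (iii) holds, compactness of $\{x \in K \mid u_A^T x = 1\}$ gives $X_* \succeq \varepsilon q_D u_A^T$ for some $\varepsilon > 0$. Hence
$$\eta \Pi_A = G X_* \Pi_A \succeq \varepsilon\, G q_D u_A^T \succeq 0.$$
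By Lemma \ref{lem:scalar}, $Gq_D u_A^T$ acts as a scalar on $\ran \Pi_A$. It has rank one there, as $FGq_D = \eta q_D \neq 0$. So $\Pi_A$ has rank one, which is (iv).
\end{proof}

Two more lemmata are needed for the remaining theorems. The first supplies all our examples.

\begin{lemma} \label{lem:construct}
Let $R$ and $R'$ be cross-positive on $K$, and let $E \succeq 0$ satisfy
$$E^3 = E, \qquad RE + ER' = 0, \qquad R'E + ER = 0.$$
Assume that there are $q \succ 0$ and $u$ interior to $K_*$ with
$$Rq = R'q = 0, \qquad Eq = q, \qquad u^T R = u^T R' = 0, \qquad u^T E = u^T,$$
and that $\ker R \cap \ran E = \R q$. Then
$$L = \begin{pmatrix} R - \frac54 I & E \\ E & R' - \frac54 I \end{pmatrix}$$
is stable and irreducible on $K \times K$. Moreover, $X_* = \frac12 E$ and $\Pi_A = E^2$, and $A_*$ agrees with $R - \frac34 I$ on $\ran E$.
\end{lemma}
\begin{proof}
The matrix $E^2$ is a projection onto $\ran E$ which commutes with $R$ and $R'$. Since $e^{tR}$ and $e^{tR'}$ fix $q$, they are bounded for $t \geq 0$. In particular, $I - R$ and $I - R'$ are invertible. As $e^{-tR} E = E e^{tR'}$, the eigenvalues of $R$ on $\ran E$ lie on the imaginary axis.

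By Lemma \ref{lem:VR}, $L$ is cross-positive. Let $(x,y) \in K \times K$ be an eigenvector. Pairing with the left eigenvector $(u,u)$ shows that its eigenvalue is $-\frac14$. Thus $\mu(L) = -\frac14$ and
$$(I - R)x = Ey, \qquad (I - R')y = Ex.$$
The first equation gives $x \in \ran E$. Applying $E$ to the second gives $(I + R)Ey = x$, and so $R^2 x = 0$. Since $e^{tR}x = x + tRx$ is bounded, $Rx = 0$. Hence $x$ is a multiple of $q$, and the second equation gives $y = x$. So $(x,y)$ is interior, and $L$ is irreducible.

Substitution shows that $\frac12 E$ solves \eqref{eq:ric}. Its closed-loop matrices $R - \frac54 I + \frac12 E^2$ and $R' - \frac54 I + \frac12 E^2$ are stable, so it equals $X_*$ by the last paragraph in the proof of Theorem \ref{thm:main}. The eigenvalues of $A_*$ have real part $-\frac34$ on $\ran E^2$ and at most $-\frac54$ on $\ker E^2$. Hence $\Pi_A = E^2$.
\end{proof}

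\begin{lemma} \label{lem:spin}
Let $M$ be irreducible on a symmetric cone $K$, with $M\one = 0$. Then $U = \ran \Pi(M)$ is a subalgebra of the form \eqref{eq:spin}, and $M$ restricts to a nonsingular skew-adjoint map of $W$.
\end{lemma}
\begin{proof}
Note that $\mu(M) = 0$ and $\ker M = \R\one$ by Lemma \ref{lem:per}. We first show, following the argument for operator algebras \cite{ES}\cite{Luc98}, that $U$ is a subalgebra on which $e^{tM}$ acts by automorphisms. This rests on Kadison's inequality \cite{Kad}: if $\Phi \succeq 0$ and $\Phi\one = \one$, then
\begin{equation} \label{eq:kad}
\Phi(x^2) \succeq (\Phi x)^2.
\end{equation}
To verify it in the present setting, write $x = \sum_i \lambda_i c_i$ with orthogonal idempotents $c_i$ summing to $\one$, and put $y = \Phi x$. Since $Q(\lambda\one - y) = \lambda^2 I - 2\lambda \ell(y) + Q(y)$, we have
$$0 \preceq \sum_i Q(\lambda_i \one - y) \Phi c_i = \Phi(x^2) - 2y^2 + y^2.$$

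By Lemma \ref{lem:per} (iii), inequality \eqref{eq:kad} applies to $\Phi_t = e^{tM}\Pi(M)$ for every real $t$. Let $x \in U$. The vector $\Phi_0(x^2) - x^2 \in K$ is annihilated by the left Perron vector of $M$, so it vanishes. Thus $x^2 \in U$, and $U$ is a subalgebra. Next,
$$x^2 = \Phi_{-t}\Phi_t(x^2) \succeq \Phi_{-t}\big((\Phi_t x)^2\big) \succeq x^2.$$
Equality holds throughout, and applying $\Phi_t$ gives $\Phi_t(x^2) = (\Phi_t x)^2$. So $e^{tM}|_U$ is an automorphism.

The only idempotents of $U$ fixed by all $e^{tM}$ are $0$ and $\one$. The finitely many central idempotents are fixed by continuity, so $U$ is simple. Suppose that it has rank $r \geq 3$. The idempotents of any given rank form a compact manifold without boundary, to which the vector field $c \mapsto Mc$ is tangent. Over the complex numbers, quaternions or octonions, those of rank one form a projective space with Euler characteristic $r$. Over the reals, those of rank two form the Grassmannian of planes in $\R^r$, with Euler characteristic $\lfloor r/2 \rfloor$. In each case, the Poincar\'e--Hopf theorem gives an idempotent $c \neq 0, \one$ with $Mc = 0$, a contradiction.

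Hence $U$ has the form \eqref{eq:spin}. The maps $e^{tM}$ act orthogonally on $W$, so $M|_W$ is skew-adjoint. It is nonsingular because $\ker M = \R\one$.
\end{proof}

We can now prove the last three theorems.

\begin{proof}[Proof of Theorem \ref{thm:cones}]
By Theorem \ref{thm:two}, (iii) implies (i), and (i) clearly implies (ii). Suppose that (iii) fails. We shall find both a section of $K$ which is a cone over an ellipse and an $L$ with exactly three solutions. This will complete the proof, as sections of polyhedral cones are polyhedral.

Let $M$ be irreducible with $\mu(M) = 0$ and Perron vectors $q, u$, and let $\omega > 0$ be largest such that $\ii\omega$ is an eigenvalue. Put $W = \ker(M^2 + \omega^2 I)$. The limit
$$P_1 = \lim_{k \to \infty} \frac1k \sum_{l = 1}^{k} e^{2\pi l M/\omega}\, \Pi(M) \succeq 0$$
is the spectral projection for the eigenvalues in $\ii\omega\mathbb{Z}$, so its range is $\R q \oplus W$. Note that $u^T$ vanishes on $W$ and on $\ker P_1$.

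Make $W$ a complex vector space by setting $\ii w = Mw/\omega$, so that $e^{tM}$ acts as $e^{\ii\omega t}$. The set $\{w \in W \mid q + w \in K\}$ is a convex neighborhood of $0$ in $W$, compact because $u^T W = 0$, and invariant under all $e^{tM}$. It is therefore the unit ball of a complex norm $\lVert \cdot \rVert$, and $aq + w \in K$ if and only if $a \geq \lVert w \rVert$. Choose $w_0 \in W$ of norm one. By the Hahn--Banach theorem, there is a complex linear functional $f$ of norm one with $f(w_0) = 1$. Define the real linear map $E$ to be zero on $\ker P_1$ and
$$E(aq + w) = aq + \overline{f(w)}\, w_0 \qquad \text{for } a \in \R, \; w \in W.$$
Then $E \succeq 0$, $E^3 = E$, $Eq = q$ and $u^T E = u^T$. Since $E$ is conjugate linear on $W$, we also have $ME + EM = 0$. The range of $E$ meets $K$ in $\{aq + zw_0 \mid a \geq |z|\}$, which is the required section.

Apply Lemma \ref{lem:construct} with $R = R' = M$. The peripheral subspace of $A_*$ is $\R q \oplus \C w_0$. A nonzero $P \in \Proj(A_*)$ fixes $q$ and preserves the real plane $\C w_0$. On this plane it is $0$ or $I$, since $M$ has no invariant line there. So $\Proj(A_*) = \{0, q_A u_A^T, \Pi_A\}$, and $\Sol(L)$ has three elements.
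\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Choose a linear automorphism $g$ of $K$ with $g\one = q_A$, and put $M = g^{-1} S g$. Then $M$ is irreducible, $M\one = 0$ and $\Proj(M) = g^{-1}\Proj(A_*)g$. By Theorem \ref{thm:main}, $\Sol(L)$ is homeomorphic to $\Proj(M)$.

Let $U = \R\one \oplus W$ be as in Lemma \ref{lem:spin}. Then $W = W_1 \oplus \dots \oplus W_j$, where $W_l = \ker(M^2 + \omega_l^2 I)$ has real dimension $2m_l$. An orthonormal basis of $W$ satisfies \eqref{eq:anti}, which proves \eqref{eq:bound}.

The zero projection is isolated in $\Proj(M)$. Any other $P \in \Proj(M)$ vanishes on $\ker \Pi(M)$, fixes $\one$ by \eqref{eq:fix}, and preserves $W = MU$. Since $\Pi(M) K = K \cap U$, a projection with these three properties is $K$-nonnegative exactly when $P|_W$ is a contraction, i.e., an orthogonal projection. Such a projection commutes with the skew-adjoint map $M|_W$ exactly when its range is invariant. So $\Proj(M) \setminus \{0\}$ is homeomorphic to the space of $M$-invariant subspaces of $W$. These are the direct sums of invariant subspaces of the $W_l$, and the latter are the complex subspaces for the complex structure $M/\omega_l$. This gives the product $\mathcal{G}(m_1) \times \dots \times \mathcal{G}(m_j)$.

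For the converse, let $k = m_1 + \dots + m_j \leq \kappa(K)$, and let $\theta_1, \dots, \theta_k$ list each $\omega_l$ exactly $m_l$ times. Take $s_1, \dots, s_{2k}$ as in \eqref{eq:anti}, and let $U$ be the subalgebra spanned by them and $\one$. For $i \neq l$, we have
$$\langle s_i, s_i \rangle = \langle \one, \one \rangle, \qquad \langle s_i, s_l \rangle = \langle \one, s_i \circ s_l \rangle = 0, \qquad \langle \one, s_i \rangle = \langle s_l, s_l \circ s_i \rangle = 0.$$
So $K \cap U$ is a standard Lorentz cone, and in particular self-dual in $U$. Let $E$ be the orthogonal projection onto $U$. For $x \in K$ and $y \in K \cap U$, we have $\langle Ex, y \rangle = \langle x, y \rangle \geq 0$, and hence $E \succeq 0$. Now put
$$R = \sum_{i = 1}^k \theta_i \big( \ell(s_{2i}) \ell(s_{2i-1}) - \ell(s_{2i-1}) \ell(s_{2i}) \big).$$
This is a skew-adjoint derivation. Thus $e^{tR}$ preserves $K$ for all real $t$, and $\pm R$ are cross-positive. By \eqref{eq:anti},
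$$R\one = 0, \qquad R s_{2i-1} = \theta_i s_{2i}, \qquad R s_{2i} = -\theta_i s_{2i-1}.$$
So $R$ preserves $U$ and $U^\perp$, and commutes with $E$. Lemma \ref{lem:construct} applies with $R' = -R$, $q = \one$ and $u^T = \langle \one, \cdot \rangle$, and yields an $L$ with the prescribed frequencies and multiplicities.

The last assertion of the theorem follows because $\mathcal{G}(m)$ has two points for $m = 1$ and is infinite for $m \geq 2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trig}]
Let $R = \mathrm{d}/\mathrm{d}\theta$. Translations preserve $K$, so $\pm R$ are cross-positive. Apply Lemma \ref{lem:construct} with $R' = -R$ and $E = I$, taking for $q$ the constant function $1$ and for $u^T$ the mean value. By Theorem \ref{thm:main}, it remains to show that exactly $d + 1$ nonzero $K$-nonnegative projections $P$ commute with $R$.

Such a $P$ fixes the constants by \eqref{eq:fix}, and is $0$ or $I$ on each plane spanned by $\cos k\theta$ and $\sin k\theta$. It therefore keeps the Fourier coefficients indexed by a symmetric set $\Lambda \subseteq \{-d, \dots, d\}$ containing $0$, and deletes the others. For $f(\theta) = |\sum_{k=0}^d c_k e^{\ii k\theta}|^2$, we get
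$$0 \leq (Pf)(0) = \sum_{k - l \in \Lambda} c_k \overline{c_l}.$$
So the zero-one matrix indicating the relation $k - l \in \Lambda$ on $\{0, \dots, d\}$ is the Gram matrix of a family of unit vectors. Two of these vectors coincide exactly when their indices are related, so the relation is an equivalence.

If $\Lambda \neq \{0\}$, let $m$ be its least positive element. Each $k \in \{0, \dots, d\}$ is then equivalent to its remainder modulo $m$, and so $k \in \Lambda$ if and only if $m$ divides $k$. Hence $\Lambda$ consists of the multiples of some $m \in \{1, \dots, d+1\}$ lying in $\{-d, \dots, d\}$, where $m = d + 1$ accounts for $\Lambda = \{0\}$. Each of these $d+1$ distinct sets does occur, since averaging over the translations by multiples of $2\pi/m$ preserves $K$.
\end{proof}

\section{Conclusions}
For a stable irreducible coefficient matrix, the cone-preserving solutions to \eqref{eq:ric} correspond to the cone-preserving projections of the peripheral subspace which commute with the closed-loop matrix. Solutions beyond the two familiar from M-matrices appear exactly when the closed-loop flow rotates this subspace. This never happens on a polyhedral cone, and on a symmetric cone the possibilities are governed by the single number $\kappa(K)$. We have not determined which infinite solution sets can occur on general proper cones. Nor have we treated reducible coefficient matrices, for which one would need to know how solutions on different invariant faces combine.

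\end{document}
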